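# Format-Independent Bit-Width Limits for Accumulating Independent Terms on Any Summation Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance retention ratio (VRR) of Sakr et al. (2019) predicts how wide a floating-point accumulator must be and how many bits chunking saves. We ask how much more could be saved by changing the number format, the rounding rule and the order of the additions. We consider independent zero-mean terms summed along a fixed tree, in which each adder may output any $b$-bit function of its inputs. For Gaussian terms and every tree, we determine the smallest possible mean squared error up to absolute constant factors. The answer is a closed formula in a quantity that we call the swamping index. Stochastically rounded floating point with $b$ mantissa bits and an unbounded exponent attains it after a prescribed set of terms is omitted. A version of the lower bound holds for discrete terms. Consequently, for $n$ terms of equal variance and bounded kurtosis, two-input adders and $k\le\log_2 n$ registers, a fixed and sufficiently small relative error requires $\frac1{2k}\log_2 n+\frac12\log_2k\pm O(1)$ bits per register. Balanced $k$-level chunking achieves this width, and no fixed order of two-input additions goes below $\frac12\log_2\log_2 n-O(1)$.

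## 1 Introduction

Weights, activations and gradients can be stored in eight bits during training (Wang et al., 2018), but the partial sums of a long dot product need more. Sakr et al. (2019) explain this through swamping: once a partial sum is large, an incoming product loses some or all of its bits. They estimate the fraction of the variance that survives and use it to choose mantissa widths. They also show that splitting the sum into chunks lowers the requirement by several bits.

Their evidence for tightness is experimental: training degrades when bits are removed from the same arithmetic. This leaves open whether a different arithmetic would do much better. A designer might use a separate codebook at each adder, a rule other than rounding, or an irregular hierarchy of chunks.

The difficulty in ruling this out is that an individual adder need not lose anything. A fixed-point adder is exact when its inputs lie on a common grid and it does not overflow. An error made early can thus buy exact additions later, and a lower bound has to account for every such trade in the tree. We give such a bound, with constants that do not depend on the tree.

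### 1.1 Related Works

Rounding errors of blocked and pairwise sums are analyzed by Higham (1993) and Castaldo et al. (2008). Sao et al. (2026) develop a second-moment theory for general floating-point reduction trees. In their rounding model, the leading error for centered inputs is proportional to the total leaf depth, and equal chunk lengths are optimal among fixed-stage hierarchies. These works analyze a given arithmetic and do not constrain other formats.

The closest lower bound is that of Yang, Grover and Kar (2016), who study lossy summation of Gaussian sources on a tree network. They prove that errors add along the tree, which is our Lemma 1. Their rate bounds allow block coding and are tight as the distortion tends to zero. However, their bound for a link carries a penalty proportional to the accumulated error divided by the variance of a *single* term. For $n$ terms of equal variance, this penalty is guaranteed to be bounded when $1-\mathrm{VRR}=O(1/n)$. Our bound concerns a single sum and is tight up to constants at every error level.

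Other format-independent results treat particular shapes. For sequential processing, Braverman, Garg and Woodruff (2020) show that approximating the majority of random signs takes $\Omega(\log n)$ bits. Braverman, Garg and Zamir (2021) locate the coin bias at which polynomially many states become necessary. Wu, Wang and Deng (2026) show that in scalar mean estimation a $b$-bit streaming state retains at most an $O(b/\log n)$ fraction of the Fisher information. For regular trees, Jain et al. (2019) show that bounded messages miss the reconstruction threshold by an inverse polynomial in the alphabet size. Like Jain et al. and Yang et al., we track conditional means. We know of no earlier bound that is tight uniformly over trees and error levels.

### 1.2 Contributions

We introduce the swamping index of a term in a summation tree. We show that it bounds the error of every $b$-bit accumulator from below (Theorem 1), and we give constructions that match this bound for Gaussian terms (Theorem 2). We then derive the limits of chunking and of all summation orders that use $k$ registers. The main contribution is the lower bound; the constructions use standard quantization and rounding estimates.

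## 2 Background on Summation Trees

**Terms.** The product terms $p_1,\dots,p_n$, with $n\ge2$, are independent and have mean zero and variances $0<\sigma_i^2<\infty$. Their sum is $S$, and $s=\operatorname{Var}S$.

**Trees.** A summation tree $T$ is a rooted tree whose leaves are the terms. Each internal node, or *adder*, has at least two children. The tree does not depend on the values of the terms. We write $S_v$ for the exact sum below a node $v$, and $s_v=\operatorname{Var}S_v$. The notation $w\le v$ means that $w$ is in the subtree of $v$.

**Accumulators.** Let $b\ge1$ and $W=2^b$. In a *$b$-bit accumulator* on $T$, leaf $i$ passes $M_i=p_i$ exactly to its parent. Each adder $v$ outputs a word $M_v\in\{1,\dots,W\}$, which may be any measurable function of its children's outputs. Different adders may use different functions. The width $b$ counts every bit passed on, including sign, exponent and any compensation word. Randomization cannot lower the optimal mean squared error, since the best value of the random seed can be fixed.

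**Granularity.** The terms have *granularity* $\gamma\ge0$ if

$$|\mathbf E e^{\mathrm i\xi p_i}|\le e^{-\sigma_i^2\xi^2/4}\qquad\text{for all }i\text{ and all }\xi\text{ with }\gamma|\xi|\le1. \tag{1}$$

Gaussian terms have granularity $0$. Any terms with finite third moments, discrete or not, have granularity $\max_i\mathbf E|p_i|^3/\sigma_i^2$. Indeed, for this $\gamma$, Taylor's theorem bounds the left side of (1) by $1-\sigma_i^2\xi^2/2+\sigma_i^2\xi^2/6$.

We write $A\asymp B$ when $A/B$ lies between two positive absolute constants.

## 3 Accumulation Variance

In an arbitrary format, the output variance can be restored by rescaling without making the result any more accurate. We therefore measure the variance of the best reading of the output word:

$$\mathrm{VRR}=\frac{\operatorname{Var}\mathbf E[S\mid M_{\rm root}]}{s}=1-\min_F\frac{\mathbf E\,(S-F(M_{\rm root}))^2}{s}.$$

This agrees with the ratio of Sakr et al. when the computed sum is the conditional mean of the true sum, for instance when a fixed set of terms is dropped and the rest are added exactly. We write $\mathrm{VRR}^*(T,b)$ for the supremum over all $b$-bit accumulators on $T$.

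Let $Y_v=\mathbf E[S_v\mid M_v]$. The loss at an adder $v$ and the loss in its subtree are

$$d_v=\mathbf E\Big(\sum_{u\text{ child of }v}Y_u-Y_v\Big)^2,\qquad D_v=\sum_{w\le v}d_w,$$

with $d_w=0$ at leaves.

**Lemma 1** (Yang, Grover and Kar, 2016). *For every node $v$, $\mathbf E(S_v-Y_v)^2=D_v$. In particular, $1-\mathrm{VRR}=D_{\rm root}/s$.*

A short proof is included in the appendix preliminaries.

At each adder $v$, designate one child of largest variance as *heavy* and call the others *light*. Let $a_v$ be the total variance of the light children. A term is *incoming at $v$* if it lies below a light child of $v$. The ratio $s_v/a_v$ measures how much the partial sum outweighs what is being added to it. The **swamping index** of term $i$ is

$$\lambda_i=1+\sum_{v:\ i\text{ incoming at }v}\frac{s_v}{a_v}.$$

Our formula for the fraction of variance lost is

$$\mathcal L(T,W)=\frac1s\sum_{i=1}^n\sigma_i^2\min\Big\{1,\frac{\lambda_i}{W^2}\Big\}, \tag{2}$$

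which is defined for every real $W\ge1$. For $\theta\ge0$, define $\lambda_i^\theta$ and $\mathcal L_\theta$ in the same way, counting only adders with $s_v\ge\theta$. Exchanging the order of summation gives

$$\sum_i\sigma_i^2(\lambda_i-1)=\sum_{\text{adders }v}s_v=\sum_i\sigma_i^2\operatorname{depth}(i). \tag{3}$$

## 4 Bit-Width Requirements Analysis

### 4.1 Optimal Variance Retention Ratio

The lower bound rests on two lemmas. The first says that a subtree with little loss cannot have moved its sum onto a coarse grid. The relevant scale is a discounted loss,

$$\delta_u=\sum_{w\le u}d_w\,\frac{s_w}{s_u}.$$

**Lemma 2.** *Suppose the terms have granularity $\gamma$ and $D_u\le s_u/32$. If $\gamma|\xi|\le1$ and $5\delta_u\xi^2\le1$, then*

$$|\mathbf Ee^{\mathrm i\xi Y_u}|\le\exp\big(-\min\{s_u\xi^2/8,\,1\}\big). \tag{4}$$

The proof is in Appendix A.

The second lemma says that a running sum fed with such inputs pays, in an amortized sense, each time it is reduced to $W$ values. Write $V\preceq X$ if $\mathbf E\psi(V)\le\mathbf E\psi(X)$ for all convex $\psi$. This holds, for example, if $V$ is a conditional mean of $X$.

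**Lemma 3.** *Let $0<t_0<\dots<t_N$ with $t_j\le4t_{j-1}$. Let $X_0,\dots,X_N$ be independent, with mean zero, finite variance and characteristic functions $\phi_j$. Assume that $|\phi_0(\xi)|\le e^{-t_0\xi^2/4}$ for all $\xi$ and that, for $j\ge1$,*

$$|\phi_j(\xi)|\le\exp\big(-\min\{(t_j-t_{j-1})\xi^2/8,\,1\}\big)\quad\text{for all }\xi, \tag{5}$$

$$|\phi_j(\xi)|\le t_{j-1}/t_j\quad\text{when }t_{j-1}\xi^2\ge8. \tag{6}$$

*Let $V_0\preceq X_0$ and $V_j\preceq V_{j-1}+X_j$, where the two summands are independent. Let $J$ be the set of $j<N$ such that $V_j$ takes at most $W$ values and $t_{j+1}-t_j\ge t_j/W^2$. Then*

$$\sum_{j\in J}\frac{t_j}{W^2}\le10^4\Lambda,\qquad\text{where }\Lambda=\sum_{j=0}^N\operatorname{Var}X_j-\operatorname{Var}V_N.$$

The proof is in Appendix B. We apply Lemma 3 along paths of heavy children, with Lemma 2 controlling the light children. The discount in $\delta_u$ ensures that each loss is charged with bounded total weight, however deep the tree is.

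**Theorem 1.** *Let the terms have granularity $\gamma$, put $\theta=10^6\gamma^2 4^b$, and suppose $s\ge\theta$. Every $b$-bit accumulator on every summation tree $T$ satisfies*

$$1-\mathrm{VRR}\ \ge\ \frac{\mathcal L_\theta(T,2^b)}{4\cdot10^7}.$$

The proof is in Appendix C. Some threshold $\theta$ is needed for discrete terms, since short sums of random signs can be computed exactly. For Gaussian terms, $\theta=0$.

**Theorem 2.** *Let $T$ be any summation tree.*

*(a) If $\mathbf Ep_i^4\le\kappa\sigma_i^4$ for all $i$, where $\kappa\ge3$, then $1-\mathrm{VRR}^*(T,b)\le513\sqrt\kappa\,\mathcal L(T,2^b)$.*

*(b) Suppose each addition is stochastically rounded once to $m$ mantissa bits, with an unbounded exponent. One can omit a set of terms, depending only on $T$, $m$ and the variances, so that the computed sum $\hat S$ satisfies $\mathbf E(S-\hat S)^2\le3s\,\mathcal L(T,2^m)$.*

The proof is in Appendix D. Taking $\gamma=0$ and $\kappa=3$ gives the following characterization.

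**Corollary 1.** *For Gaussian terms with arbitrary variances, every tree $T$ and every $b\ge1$,*

$$1-\mathrm{VRR}^*(T,b)\ \asymp\ \frac1s\sum_i\sigma_i^2\min\Big\{1,\frac{\lambda_i}{4^b}\Big\}.$$

For Gaussian terms, then, replacing stochastically rounded floating point by an arbitrary format can save only the exponent field and a constant number of further bits.

The formula has a simple reading. A term with $\lambda_i\ge4^b$ is charged its whole variance, and any other term is charged a fraction $\lambda_i/4^b$ of it. These are format-independent counterparts of full and partial swamping. When no term is fully swamped, (3) shows that the loss is proportional to the mean depth, as in the floating-point model of Sao et al.

Mean depth does not determine the answer in general. Sum $n$ terms of equal variance pairwise, then add $\lfloor\sqrt n\rfloor$ more one at a time. The mean depth is of order $\sqrt n$, which suggests $\frac14\log_2n$ bits. Yet the first $n$ terms have index $O(\log n)$. For large $n$, any fixed accuracy is therefore reached with $\frac12\log_2\log_2n+O(1)$ bits.

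### 4.2 Optimal VRR with Chunking

In $k$-level chunking, $n=n_1\cdots n_k$ with every $n_l\ge2$. Level $l$ sequentially adds $n_l$ results of level $l-1$. Sakr et al. treat $k=1$ and $k=2$.

**Corollary 2.** *For Gaussian terms of equal variance and the $k$-level chunking tree,*

$$1-\mathrm{VRR}^*\ \asymp\ \min\Big\{1,\frac{n_1+\dots+n_k}{4^b}\Big\}.$$

For two levels, chunks of length about $\sqrt n$ thus give a width of $\frac14\log_2n+O(1)$ at a fixed small loss. A constant chunk length leaves the width at $\frac12\log_2n-O(1)$ in every format. Corollaries 2–4 are proved in Appendix E.

### 4.3 Discrete and Sparse Terms

Products of quantized operands are discrete, and many of them are zero. For such terms, the threshold in Theorem 1 can be exchanged for a shift in the bit-width.

**Corollary 3.** *Let the terms have a common variance $\sigma^2$ and satisfy $\mathbf Ep_i^4\le\kappa\sigma^4$, where $\kappa\ge3$. If a $b$-bit accumulator on $T$ has $\mathrm{VRR}\ge1-\varepsilon$, with $0<\varepsilon\le1$, then*

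$$\mathcal L\big(T,\,2^b\sqrt{\kappa/\varepsilon}\,\big)\le5\cdot10^7\,\varepsilon.$$

In particular, all but an $O(\varepsilon)$ fraction of the terms must have index at most $\kappa4^b/\varepsilon$.

Sparsity enters through $\kappa$. Independently zeroing terms so that a fraction NZR survives multiplies the kurtosis by $1/\mathrm{NZR}$. For a sequential sum, $\lambda_i=i+1$ for $i\ge2$. If the nonzero terms have bounded kurtosis and $\varepsilon$ is fixed and small, we obtain $b\ge\frac12\log_2(\mathrm{NZR}\cdot n)-O(1)$. The effective length $\mathrm{NZR}\cdot n$ proposed by Sakr et al. therefore constrains every format.

### 4.4 Optimal Use of $k$ Registers

We now optimize the tree as well. The *rank* of a binary tree is defined recursively. A leaf has rank $0$. An adder whose children have equal rank $r$ has rank $r+1$, and any other adder has the larger of its children's ranks. The rank is the number of registers for partial sums needed to evaluate the tree (Ershov, 1958). The $k$-level chunking tree has rank $k$.

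**Corollary 4.** *Let $n\ge8$ and $1\le k\le\log_2n$, let the terms have equal variance, and optimize over all binary trees of rank at most $k$.*

*(a) For Gaussian terms, $\min_T\,(1-\mathrm{VRR}^*(T,b))\asymp\min\{1,\ kn^{1/k}/4^b\}$.*

*(b) For terms as in Corollary 3 and $0<\varepsilon\le10^{-8}$, the least width that achieves $\mathrm{VRR}\ge1-\varepsilon$ is*

$$b=\frac{\log_2n}{2k}+\frac12\log_2k\pm O_{\kappa,\varepsilon}(1).$$

*Both bounds are attained by $k$-level chunking with chunk length $\lceil n^{1/k}\rceil$.*

Every binary tree on $n$ leaves has rank at most $\lfloor\log_2n\rfloor$. Under the assumptions of (b), every fixed order of two-input additions therefore needs $\frac12\log_2\log_2n-O_{\kappa,\varepsilon}(1)$ bits, and pairwise summation meets this bound.

## 5 Numerical Illustration

The table evaluates the tree-dependent part of the width in Corollary 2 for $n=2^{20}$.

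| Accumulation | Registers | $n_1+\dots+n_k$ | $\frac12\log_2(n_1+\dots+n_k)$ |
|---|---|---|---|
| Sequential | 1 | 1,048,576 | 10.0 |
| Chunks of 64 | 2 | 16,448 | 7.0 |
| Chunks of 1024 | 2 | 2,048 | 5.5 |
| Four levels of 32 | 4 | 128 | 3.5 |
| Pairwise | 20 | 40 | 2.7 |

These entries illustrate the scaling and are not measurements or certified hardware widths. We have not optimized the constant in Theorem 1, which alone corresponds to about 13 bits.

## 6 Conclusion

For independent Gaussian terms, the swamping index determines the least error of $b$-bit accumulation on any fixed tree, up to absolute constants. For terms of equal variance and bounded kurtosis, at a fixed small loss, balanced chunking is within a constant number of bits per register of the best binary tree and format. The results do not cover correlated terms, data-dependent orders, or joint coding of many dot products. They also estimate $1-\mathrm{VRR}$ only up to a constant factor, so they do not say how fast the VRR tends to zero far below the required width.

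## References

- Braverman, M., Garg, S., and Woodruff, D. P. (2020). The coin problem with applications to data streams. *FOCS*.
- Braverman, M., Garg, S., and Zamir, O. (2021). Tight space complexity of the coin problem. *FOCS*; ECCC TR21-083.
- Castaldo, A. M., Whaley, R. C., and Chronopoulos, A. T. (2008). Reducing floating point error in dot product using the superblock family of algorithms. *SIAM J. Sci. Comput.* 31(2).
- Chacon, R. V., and Walsh, J. B. (1976). One-dimensional potential embedding. *Séminaire de Probabilités X*.
- Ehrenfeucht, A., and Haussler, D. (1989). Learning decision trees from random examples. *Information and Computation* 82.
- Ershov, A. P. (1958). On programming of arithmetic operations. *Comm. ACM* 1(8).
- Gustafsson, B., and Sakai, M. (1994). Properties of some balayage operators, with applications to quadrature domains and moving boundary problems. *Nonlinear Analysis* 22.
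- Higham, N. J. (1993). The accuracy of floating point summation. *SIAM J. Sci. Comput.* 14(4).
- Jain, V., Koehler, F., Liu, J., and Mossel, E. (2019). Accuracy-memory tradeoffs and phase transitions in belief propagation. *COLT*; arXiv:1905.10031.
- Pierce, J. N. (1970). Asymptotic quantizing error for unbounded random variables. *IEEE Trans. Inform. Theory* 16.
- Sakr, C., Wang, N., Chen, C.-Y., Choi, J., Agrawal, A., Shanbhag, N., and Gopalakrishnan, K. (2019). Accumulation bit-width scaling for ultra-low precision training of deep networks. *ICLR*; arXiv:1901.06588.
- Sao, P., Miniskar, N., Valero-Lara, P., Teranishi, K., and Seal, S. (2026). A second-moment theory for floating-point reduction trees. arXiv:2607.18758.
- Sleator, D. D., and Tarjan, R. E. (1983). A data structure for dynamic trees. *J. Comput. System Sci.* 26.
- Wang, N., Choi, J., Brand, D., Chen, C.-Y., and Gopalakrishnan, K. (2018). Training deep neural networks with 8-bit floating point numbers. *NeurIPS*.
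- Wu, Z., Wang, Z., and Deng, M. (2026). The cost of working memory in streaming mean estimation. arXiv:2610.39540.
- Yang, Y., Grover, P., and Kar, S. (2016). Rate distortion for lossy in-network linear function computation and consensus: distortion accumulation and sequential reverse water-filling. arXiv:1601.06224.

# Appendix

## Preliminaries

**Additivity of losses.** Fix a node $u$ and execute the adders of its subtree in any order that puts children before parents. At each moment, the *frontier* consists of the nodes whose outputs are available and not yet consumed. Their subtrees are disjoint, so by independence the conditional mean of $S_u$ given the frontier outputs is

$$R=\sum_{w\in\text{frontier}}Y_w.$$

The $\sigma$-fields generated by successive frontiers decrease. Hence $R$ is a reverse martingale running from $S_u$ to $Y_u$, and its increments are orthogonal. At every moment,

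$$Y_u=\mathbf E[R\mid M_u],\qquad \mathbf E(R-Y_u)^2=\sum_{w\le u\text{ not yet executed}}d_w. \tag{7}$$

The initial moment gives Lemma 1. The argument also allows nodes with a single child.

**Convex order.** The relation $\preceq$ is transitive, preserves means, and is preserved by adding an independent variable to both sides. By Jensen's inequality, $Y\preceq Y+Z$ when $Z$ is independent of $Y$ and has mean zero.

**Band-limited noise.** Let $\zeta$ have the Jackson density $\frac3{8\pi}\big(\frac{\sin(x/4)}{x/4}\big)^4$. It has mean $0$ and variance $12$, and its characteristic function vanishes outside $[-1,1]$. Each occurrence of $\zeta$ below is a fresh independent copy.

## A Proof of Lemma 2

Let $A$ be a nonempty set of leaves below $u$, and let $\mathcal N(A)$ be the set of adders $w\le u$ with a descendant in $A$. Execute all adders of the subtree outside $\mathcal N(A)$. The frontier then contains $A$, so $R$ is $\sum_{i\in A}p_i$ plus an independent variable.

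Expand $e^{\mathrm i\xi R}$ around $Y_u$. The linear term has mean zero by (7), and the remainder is at most $\xi^2(R-Y_u)^2/2$ in modulus. Together with (1), this gives

$$|\mathbf Ee^{\mathrm i\xi Y_u}|\le\exp\Big(-\frac{\xi^2}4\sum_{i\in A}\sigma_i^2\Big)+\frac{\xi^2}2\sum_{w\in\mathcal N(A)}d_w. \tag{8}$$

Put $z=s_u\xi^2$. If $z\le8$, take $A$ to be all the leaves. The right side of (8) is at most $e^{-z/4}+z/64$. This is at most $e^{-z/8}$, because $e^{-z/8}-e^{-z/4}\ge e^{-2}z/8\ge z/64$.

If $z>8$, put $t=8/\xi^2<s_u$. Lay out the leaves in depth-first order as arcs of lengths $\sigma_i^2$ on a circle of circumference $s_u$. The leaves below any node $w$ form an arc of length $s_w$.

Let $A$ consist of the leaves that meet a uniformly placed arc of length $t$. Then $\sum_{i\in A}\sigma_i^2\ge t$, and $w\in\mathcal N(A)$ with probability at most $(s_w+t)/s_u$. Averaging (8) gives

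$$|\mathbf Ee^{\mathrm i\xi Y_u}|\le e^{-2}+\frac{\xi^2}{2}\Big(\delta_u+\frac{tD_u}{s_u}\Big)\le e^{-2}+\frac1{10}+\frac18<e^{-1}.\qquad\square$$

## B Proof of Lemma 3

We represent the accumulated loss by a difference of one-dimensional potentials, as in Chacon and Walsh (1976). We extract a regular part of this difference through an obstacle problem, of the kind used in partial balayage (Gustafsson and Sakai, 1994). The value of that problem is at most $\Lambda/2$. Up to a summable error, it never decreases, and it grows by a multiple of $t_j/W^2$ at each $j\in J$.

**Step 1: the exact sums have bounded density.** Let $G_j=X_0+\dots+X_j$ and

$$A_j=\sqrt{t_j}\int|\phi_0\cdots\phi_j|\,d\xi.$$

Then $A_0\le2\sqrt\pi$. Put $\rho=\sqrt{t_{j-1}/t_j}\in[\frac12,1)$. By (6),

$$|\phi_j(\xi)|\le\rho^2+(1-\rho^2)\mathbf 1\{t_{j-1}\xi^2<8\}.$$

Therefore

$$A_j\le\rho A_{j-1}+(1-\rho)(1+1/\rho)\,2\sqrt8\le\rho A_{j-1}+17(1-\rho).$$

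So $A_j\le17$ for all $j$. By Fourier inversion, $G_j$ has a density $g_j\le\beta_j:=3/\sqrt{t_j}$.

**Step 2: potentials.** Define

$$U_j(x)=\mathbf E(G_j-x)_+-\mathbf E(V_j-x)_+,\qquad P_jf(x)=\mathbf Ef(x-X_j).$$

The convex order assumptions give $U_0\ge0$ and $U_{j+1}\ge P_{j+1}U_j$. Each $U_j$ is thus nonnegative, and it is also bounded and continuous. Since all means are zero,

$$\int U_j=\tfrac12(\operatorname{Var}G_j-\operatorname{Var}V_j).$$

The operators $P_j$ preserve integrals, so $\int U_j\le\int U_N=\Lambda/2$. As distributions, $U_j''=g_j-\mu_j$, where $\mu_j$ is the law of $V_j$.

**Step 3: the obstacle problem.** Let

$$H_j=\max\Big\{\int f-\frac1{2\beta_j}\int(f')^2\ :\ f\in H^1(\mathbb R)\cap L^1(\mathbb R),\ f\le U_j\Big\}.$$

Replacing $f$ by $f_+$ does not decrease the objective, so we may restrict to $0\le f\le U_j$. A maximizing sequence is then bounded in $H^1$, and a subsequence converges weakly and locally uniformly. Dominated convergence and lower semicontinuity show that the limit $f_j\ge0$ is a maximizer. Moreover,

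$$0\le H_j\le\Lambda/2. \tag{9}$$

Subtracting a small nonnegative test function from $f_j$ is always allowed, which gives $f_j''\ge-\beta_j$ on $\mathbb R$. On the open set $\Omega_j=\{f_j<U_j\}$, perturbations of both signs are allowed, so $f_j''=-\beta_j$ there. Each component of $\Omega_j$ is bounded, because a strictly concave parabola cannot stay nonnegative on a half-line.

In the next two steps, fix $j<N$ and drop it from the notation. Write $t'=t_{j+1}$ and $a=t'-t$. With $\hat f(\xi)=\int e^{\mathrm i\xi x}f(x)\,dx$, put

$$\omega(\xi)=\min\{a\xi^2/8,1\},\qquad d\nu(\xi)=\frac{\xi^2|\hat f(\xi)|^2}{4\pi\beta}\,d\xi.$$

By Plancherel's theorem, $\nu(\mathbb R)=\frac1{2\beta}\int(f')^2$.

**Step 4: few values force high-frequency energy.** Suppose $j\in J$. The function $r=U-f\ge0$ satisfies

$$r''\le2\beta\,dx-\mu$$

as measures. In particular, $r(x)-\beta x^2$ is concave, so $r$ has one-sided derivatives everywhere.

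At a zero $x$ of $r$, we have $r'(x-)\le0\le r'(x+)$ and also $r'(x+)-r'(x-)\le-\mu(\{x\})$. Both derivatives therefore vanish, and $x$ is not an atom of $\mu$. Thus every atom lies in $\Omega$. For each component $I=(x,y)$ of $\Omega$,

$$0=r'(y-)-r'(x+)\le2\beta|I|-\mu(I).$$

At most $W$ components contain atoms, and together they carry all of $\mu$. Their total length is hence at least $1/(2\beta)$.

Set $h=1/(4\beta W)=\sqrt t/(12W)$. Whenever $x$ and $x+h$ lie in the same component, $f'(x+h)-f'(x)=-\beta h$. Therefore

$$\int\big(f'(x+h)-f'(x)\big)^2dx\ge\beta^2h^2\Big(\frac1{2\beta}-Wh\Big)=\frac{\beta h^2}4.$$

The left side equals $8\beta\int\sin^2(h\xi/2)\,d\nu$. Since $a\ge t/W^2=144h^2$, we have $\sin^2(h\xi/2)\le\omega(\xi)$. We conclude that

$$\int\omega\,d\nu\ge\frac{h^2}{32}=\frac t{4608\,W^2}\qquad(j\in J). \tag{10}$$

**Step 5: the next input dissipates this energy.** For any $j<N$, the function $P_{j+1}f$ is admissible for $H_{j+1}$ and has the same integral as $f$. Hence

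$$H_{j+1}-H_j\ge\int\Big(1-\sqrt{t'/t}\;|\phi_{j+1}|^2\Big)d\nu.$$

We bound the integrand in two ranges.

- If $t\xi^2\ge8$, then (6) and (5) show that it is at least $1-|\phi_{j+1}|\ge1-e^{-\omega}\ge\omega/2$.
- If $t\xi^2<8$, it is at least $1-\sqrt{1+a/t}\ge-a/(2t)$. Here $\omega\le a/t$, so it is at least $\omega/2-a/t$.

Since $|\hat f|\le\int f\le\Lambda/2$,

$$\nu\{t\xi^2<8\}\le\frac{\Lambda^2}{16\pi\beta}\cdot\frac23\Big(\frac8t\Big)^{3/2}\le\frac{\Lambda^2}{8t}.$$

Also $a/t^2\le4(1/t-1/t')$, because $t'\le4t$. Combining these estimates with (10) gives

$$H_{j+1}-H_j\ge\mathbf 1\{j\in J\}\,\frac{t_j}{9216\,W^2}-\frac{\Lambda^2}2\Big(\frac1{t_j}-\frac1{t_{j+1}}\Big). \tag{11}$$

**Step 6: summation.** Sum (11) over the $j<N$ with $t_j\ge\Lambda$. The left sides total at most $\Lambda/2$ by (9), and the error terms total at most $\Lambda/2$. These indices thus contribute at most $9216\Lambda$ to $\sum_{j\in J}t_j/W^2$. The remaining indices contribute at most $\sum_{j<N:\,t_j<\Lambda}(t_{j+1}-t_j)\le4\Lambda$. $\square$

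## C Proof of Theorem 1

Write $D=D_{\rm root}$. Following heavy children partitions the nodes into *heavy paths*, each ending at a leaf (Sleator and Tarjan, 1983).

Call a light node $u$ *lossy* if $D_u>s_u/32$, and *small* if $s_u<\theta$. Call a heavy path *relevant* if it contains an adder and does not lie in the subtree of a lossy or small light node. The path through the root is relevant. The top node of every relevant path has variance at least $\theta$.

**Step 1: positions along a path.** Fix a relevant path $P$ with bottom leaf $v_0$. List the light children of its adders, from the bottom upward, as $u_1,\dots,u_q$. Define the *positions*

$$\tau_\ell=s_{v_0}+s_{u_1}+\dots+s_{u_\ell},\qquad 0\le\ell\le q.$$

A light child has at most the variance of its heavy sibling, so $s_{u_\ell}\le\tau_{\ell-1}$.

Put $R_0=Y_{v_0}$. If $u_\ell$ is the last light child of an adder $v$, call $\tau_\ell=s_v$ an *adder position* and put $R_\ell=Y_v$. Otherwise put $R_\ell=R_{\ell-1}+Y_{u_\ell}$. In both cases $R_\ell\preceq R_{\ell-1}+Y_{u_\ell}$, with independent summands. At an adder position, $R_\ell$ takes at most $W$ values.

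**Step 2: stages.** Let $t_0$ be the first position that is at least $\theta$. Given $t_j<\tau_q$, let $t_{j+1}$ be the first later position $\tau$ for which one of the following holds:

1. $\tau$ is an adder position and $\tau\ge(1+W^{-2})t_j$;
2. $\tau\ge2t_j$;
3. $\tau=\tau_q$.

The process ends at $t_N=\tau_q$. Consecutive positions differ by a factor of at most two, so $t_{j+1}\le4t_j$. Let $V_j$ be the variable $R_\ell$ at position $t_j$, and put

$$Q_P=\sum_{j=0}^N t_j/W^2.$$

We claim that

$$\sum_{\text{adders }v\in P,\ s_v\ge\theta}\min\{a_v,\,s_v/W^2\}\le3Q_P. \tag{12}$$

Consider the adders of $P$ with $t_j<s_v\le t_{j+1}$. The first and the last each contribute at most $t_{j+1}/W^2$. The adders between them did not trigger rule 1, so their values $a_v$ sum to at most $t_j/W^2$. An adder at position $t_0$ contributes at most $t_0/W^2$. This proves (12).

**Step 3: inputs for Lemma 3.** For each light child $u$ that comes after position $t_0$, define

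$$\tilde Y_u=\begin{cases}S_u&\text{if }u\text{ is lossy},\\ Y_u+\sqrt{5\delta_u}\,\zeta&\text{otherwise.}\end{cases}$$

Then $Y_u\preceq\tilde Y_u$. The variance increases by $D_u$ in the first case and by $60\delta_u$ in the second. Whenever $\gamma|\xi|\le1$, the characteristic function of $\tilde Y_u$ obeys the bound (4). This follows from (1) in the first case, and from Lemma 2 and the band limit of $\zeta$ in the second.

Let $X_0$ be $\gamma\zeta$ plus the exact sum of the terms counted in $t_0$. For $j\ge1$, let

$$X_j=\gamma\zeta+\sum_{\ell:\ t_{j-1}<\tau_\ell\le t_j}\tilde Y_{u_\ell}.$$

By construction, $V_0\preceq X_0$ and $V_j\preceq V_{j-1}+X_j$.

All the $\phi_j$ vanish when $\gamma|\xi|>1$. For the other $\xi$, the required bound on $\phi_0$ follows from (1), and for $j\ge1$,

$$|\phi_j(\xi)|\le\exp\Big(-\sum_{\ell:\ t_{j-1}<\tau_\ell\le t_j}\min\{s_{u_\ell}\xi^2/8,1\}\Big).$$

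This implies (5). If $t_{j-1}\xi^2\ge8$, each minimum is at least $s_{u_\ell}/\tau_{\ell-1}\ge\ln(\tau_\ell/\tau_{\ell-1})$. The logarithms telescope, which gives (6).

Append one more stage, with $t_{N+1}=2t_N$, an independent centered Gaussian $X_{N+1}$ of variance $t_N$, and $V_{N+1}=V_N+X_{N+1}$. It satisfies (5) and (6) and leaves $\Lambda$ unchanged.

**Step 4: the bound for one path.** Apply Lemma 3 to this extended sequence. The set $J$ contains $N$. It also contains every $j<N-1$ for which $t_j$ is an adder position.

If $t_j$ is not an adder position, then $j=0$ or $t_j\ge2t_{j-1}$. These $t_j$ therefore sum to at most $2t_N$. The index $N-1$, if present, contributes at most another $t_N$. Hence

$$Q_P\le4\sum_{j\in J}t_j/W^2\le4\cdot10^4\Lambda.$$

We next bound $\Lambda$. By Lemma 1, $\operatorname{Var}Y_u=s_u-D_u$ for every node $u$. It follows that $\Lambda$ is the sum of four contributions:

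- the losses $d_v$ on $P$;
- the losses $D_u$ of the light children counted in $t_0$;
- the variance increases from $Y_u$ to $\tilde Y_u$;
- the noise variance $12\gamma^2(N+1)$.

A light child $u_\ell$ counted in $t_0$ is small, since $s_{u_\ell}\le\tau_{\ell-1}<\theta$. Therefore $\Lambda\le B_P+12\gamma^2(N+1)$, where

$$B_P=\sum_{v\in P}d_v+\sum_{\ell:\ u_\ell\text{ small or lossy}}D_{u_\ell}+60\sum_{\ell=1}^q\delta_{u_\ell}.$$

Every $t_j$ is at least $10^6\gamma^2W^2$, so $12\gamma^2(N+1)\le12\cdot10^{-6}Q_P$. Thus $Q_P\le4\cdot10^4B_P+0.48\,Q_P$, and

$$Q_P\le8\cdot10^4B_P. \tag{13}$$

**Step 5: summing over paths.** Small and lossy subtrees contain no relevant path. So, as $P$ ranges over the relevant paths, the first two sums in $B_P$ count each $d_w$ at most once.

For the third sum, fix a node $w$. The variances of the light nodes $u\ge w$ are at least $s_w$, and they at least double from one such node to the next. Hence

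$$\sum_{u\text{ light}}\delta_u=\sum_wd_w\sum_{u\ge w,\ u\text{ light}}\frac{s_w}{s_u}\le2D.$$

It follows that $\sum_PB_P\le121D$.

The maximal lossy subtrees are disjoint, so their terms have total variance at most $32D$. For any other term $i$, every ancestor adder with $s_v\ge\theta$ lies on a relevant path. For such a term we use

$$\min\Big\{1,\frac{\lambda_i^\theta}{W^2}\Big\}\le\frac1{W^2}+\sum_{v:\ i\text{ incoming at }v,\ s_v\ge\theta}\min\Big\{1,\frac{s_v}{a_vW^2}\Big\}.$$

Multiply by $\sigma_i^2$ and sum over $i$. The first term contributes at most $s/W^2$, which is at most $Q_P$ for the root path. An adder $v$ contributes at most $\min\{a_v,s_v/W^2\}$. By (12) and (13),

$$s\,\mathcal L_\theta(T,W)\le32D+4\sum_PQ_P\le(32+4\cdot8\cdot10^4\cdot121)D\le4\cdot10^7D.$$

Lemma 1 completes the proof. $\square$

## D Proof of Theorem 2

**Pruning.** Let $W\ge1$ be real and write $\mathcal L=\mathcal L(T,W)$. Keep the terms in $K=\{i:\lambda_i\le W^2\}$. Call an adder *active* if at least two of its child subtrees contain kept terms. The kept terms and active adders form a tree $T'$. Let $h_i$ be the depth of $i$ in $T'$. We claim that

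$$\sum_{i\notin K}\sigma_i^2\le s\mathcal L,\qquad\sum_{i\in K}\sigma_i^2h_i\le W^2s\mathcal L. \tag{14}$$

The first inequality is immediate from (2).

For the second, order the summands of $\lambda_i-1$ from the root downward. If $i$ is incoming at $v$, let $c_v$ be the partial sum up to and including $v$. It is the same for all terms incoming at $v$. An active adder has a kept incoming term, so it satisfies $c_v\le W^2$. Therefore

$$\sum_{i\in K}\sigma_i^2h_i\le\sum_{v:\,c_v\le W^2}s_v=\sum_i\sigma_i^2\sum_{\substack{v:\ i\text{ incoming at }v\\ c_v\le W^2}}\frac{s_v}{a_v}\le\sum_i\sigma_i^2\min\{\lambda_i,W^2\},$$

which proves (14).

**Part (a).** We use an explicit form of a standard quantization bound (Pierce, 1970). Let $q=W/2$, and round toward zero onto the points $\pm y_j$, where $y_j=j/(q-j)$ for $0\le j<q$.

Consecutive points satisfy $y_{j+1}-y_j\le2(1+y_j)^2/q$. Beyond the last point, $1+|z|\ge q$. In both cases the error at $z$ is at most $4(1+|z|)^2/W$. If $\mathbf EZ^4\le1$, the mean squared error is thus at most $256/W^2$. By scaling, any $Z$ can be quantized to at most $W$ cells with mean squared error at most $256\sqrt{\mathbf EZ^4}/W^2$. Reading each cell as its conditional mean can only reduce this error.

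Quantize each kept term in this way as it enters its parent. At each active adder, add the conditional means represented by the incoming words and quantize the result. Other adders forward their single useful word, if they have one.

Each quantized variable is a conditional mean of a sum of kept terms, of variance $s'$ say. By Jensen's inequality its fourth moment is at most $\kappa s'^2$, so its loss is at most $256\sqrt\kappa\,s'/W^2$. By Lemma 1 and (14), the total error, including the omitted terms, is at most

$$s\mathcal L+\frac{256\sqrt\kappa}{W^2}\Big(s+\sum_{i\in K}\sigma_i^2h_i\Big)\le513\sqrt\kappa\,s\mathcal L.$$

Here we used $\mathcal L\ge W^{-2}$, which holds because $\lambda_i\ge1$.

**Part (b).** Take $W=2^m$. Omit the terms outside $K$, and also those with $h_i>W^2$. By (14), the omitted variance is at most $2s\mathcal L$. Adders left with a single input perform no addition.

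Stochastic rounding of a number $x$ is unbiased and has variance at most $x^2/(4W^2)$. The inputs of an adder are independent and centered, so their second moments add, and rounding multiplies the total by at most $1+1/(4W^2)$. This is the usual second-moment recursion; see Sao et al. (2026).

Given the terms, the output is unbiased for the sum of the remaining ones. Its mean squared rounding error is therefore at most

$$\sum_{i\text{ remaining}}\sigma_i^2\Big[\Big(1+\frac1{4W^2}\Big)^{h_i}-1\Big]\le\sum_{i\in K}\frac{\sigma_i^2h_i}{W^2}\le s\mathcal L.$$

The omitted terms are independent of this error, so the two contributions add to at most $3s\mathcal L$. $\square$

## E Proofs of Corollaries 2–4

Normalize the common variance to $1$.

**Corollary 2.** Break ties so that the running sum is heavy. Index a term by its positions $(j_1,\dots,j_k)$ in its chunks at the $k$ levels. Its swamping index is

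$$\lambda=1+\sum_lj_l\,\mathbf 1\{j_l\ge2\}.$$

Put $H=1+\sum_ln_l$. Then $\lambda\le H$, and the mean of $\lambda$ over the terms is at least $H/2$. Since $\min\{1,\lambda/W^2\}\ge(\lambda/H)\min\{1,H/W^2\}$,

$$\tfrac12\min\{1,H/W^2\}\le\mathcal L(T,W)\le\min\{1,H/W^2\}.$$

Corollary 1 now gives the result. $\square$

**Corollary 3.** Since $\mathbf E|p_i|^3\le\sqrt\kappa$, the terms have granularity $\sqrt\kappa$. Put $\theta=10^6\kappa W^2$ and $W'=W\sqrt{\kappa/\varepsilon}$, so that $\theta/W'^2=10^6\varepsilon$.

If $n<\theta$, then (3) gives $\mathcal L(T,W')\le n/W'^2\le10^6\varepsilon$.

Otherwise, note that each term has fewer than $\theta$ ancestors with $s_v<\theta$. Hence

$$\sum_i(\lambda_i-\lambda_i^\theta)=\sum_{\text{adders }v:\ s_v<\theta}s_v\le n\theta.$$

Since $W'\ge W$, Theorem 1 gives

$$\mathcal L(T,W')\le\mathcal L_\theta(T,W)+\theta/W'^2\le(4\cdot10^7+10^6)\,\varepsilon.\qquad\square$$

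**Corollary 4.** We first show that, for every binary tree of rank at most $k$ and every real $W\ge1$,

$$\mathcal L(T,W)\le\tfrac12\quad\Longrightarrow\quad\mathcal L(T,W)\ge\frac{kn^{1/k}}{48W^2}. \tag{15}$$

By (14), the pruned tree $T'$ has at least $n/2$ leaves. Pruning does not increase the rank.

A tree of rank at most $k$ has at most $\sum_{j\le k}\binom hj$ leaves of depth at most $h$. This familiar count (compare Ehrenfeucht and Haussler, 1989) follows by induction from Pascal's rule, because one child of the root has rank at most $k-1$.

Let $h$ be the least integer for which this sum is at least $n/4$. Then at least $n/4$ leaves of $T'$ have depth at least $h$. There are two cases.

- If $h\ge k$, then $(eh/k)^k\ge n/4$, so $h\ge kn^{1/k}/(4e)$.
- If $h<k$, then $2^h\ge n/4$. Since $n\ge8$, this gives $h\ge\frac13\log_2n\ge k/3$. It also gives $n^{1/k}\le2^{(k+1)/k}\le4$.

In both cases $h\ge kn^{1/k}/12$. The total leaf depth of $T'$ is thus at least $nkn^{1/k}/48$, and (14) proves (15).

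In the other direction, take $k$-level chunking with chunk length $\lceil n^{1/k}\rceil$ and delete surplus leaves. This tree has rank at most $k$ and depth at most $kn^{1/k}$. By (3), it satisfies

$$\mathcal L(T,W)\le\min\{1,\ 2kn^{1/k}/W^2\}. \tag{16}$$

Part (a) follows from (15), (16) and Corollary 1.

For part (b), Theorem 2(a) and (16) show that $4^b\ge1026\sqrt\kappa\,kn^{1/k}/\varepsilon$ suffices. Conversely, suppose $\mathrm{VRR}\ge1-\varepsilon$ with $\varepsilon\le10^{-8}$. Corollary 3 gives $\mathcal L(T,W')\le5\cdot10^7\varepsilon\le\frac12$, where $W'^2=\kappa4^b/\varepsilon$. Applying (15) with $W'$ yields

$$4^b\ge\frac{kn^{1/k}}{2.4\cdot10^9\,\kappa}.$$

Taking logarithms of the two bounds proves (b). $\square$
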